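\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\fr}[1]{(\ref{#1})}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1}\ }

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\bf Laplace deconvolution with an arbitrary kernel\\ and long-memory data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A function $f$ is to be recovered on a finite time window from its Laplace convolution with a kernel $g$, sampled in noise that may have long memory. We assume only that $g$ is integrable. We prove that, up to a polynomially small term, the minimax $L^2$-risk over Sobolev balls is bounded above and below in terms of the harmonic measure of an explicit sublevel set of the Laplace transform of $g$. The levels in the two bounds cannot be improved, and the upper bound is attained adaptively. Consequences include a necessary and sufficient condition for a polynomial rate, a sharp quantitative form of Titchmarsh's convolution theorem, and the minimax rates for infinitely smoothing kernels. They also show that the decay of the Fourier transform of $g$ does not determine the rate.\\

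{\bf AMS Subject Classification: 62G05, 62G20, 45D05, 30C85}
\end{abstract}

\section{Introduction.}

Suppose that we observe
\be\label{model}
y(t_i)=q(t_i)+\sigma\varepsilon_i,\qquad q(t)=\int_0^t g(t-x)f(x)\,dx,\qquad i=1,\dots,n,
\ee
where $0=t_0\le t_1\le\dots\le t_n=T_n$, the kernel $g$ is known, and $f$ is to be estimated on $[0,T_n]$. The errors form a centered Gaussian vector with invertible covariance matrix $\Sigma_n$. Their memory is measured by a parameter $\alpha\in(0,1]$.

\medskip\noindent
{\bf Assumption A.1.} There are constants $c_1,c_2$ such that, for all $v\in\mathbb R^n$ and with $v_0=0$,
\be\label{noise}
v^{\top}\Sigma_n^{-1}v\le c_1n^{\alpha}\Big(\sum_{i=1}^n|v_i-v_{i-1}|\Big)^2,
\qquad \lambda_{\max}(\Sigma_n)\le c_2n^{1-\alpha}.
\ee
{\bf Assumption A.2.} $T_n\ge1$, $\ \max_i(t_i-t_{i-1})\le\mu T_n/n$, and $\nu_n:=n^\alpha/T_n^3\to\infty$.

\medskip
Benhaddou~(2017), which is our starting point, requires all eigenvalues of $\Sigma_n$ to be of order $n^{1-\alpha}$. That condition implies {\bf A.1}. For $\alpha<1$, however, it excludes stationary errors, since $\lambda_{\min}(\Sigma_n)\le\mathrm{Var}(\varepsilon_1)$. Assumption {\bf A.1} also covers fractional Gaussian noise and fractional ARIMA errors, as we check in Section~6.

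Rates of convergence for Laplace deconvolution were obtained by Dey et al.~(1998), Abramovich et al.~(2013), Vareschi~(2015) and Comte et al.~(2017) for independent errors, and by Benhaddou~(2017) for dependent ones. In one form or another, these rates require that the Laplace transform $\tilde g$ have no zeros in the right half-plane and decay there like a power. They are then of the same form as in Fourier deconvolution. Infinitely smoothing kernels, such as that of inverse heat conduction, are excluded, although they are among the main examples of Volterra equations of the first kind (see Lamm~(2000)). Optimal error bounds for the heat kernel are known when data are available for all times (Tautenhahn~(1997)). For a general kernel on a finite window, the theorem of Titchmarsh~(1926) gives uniqueness but no rate. Saitoh et al.~(2002) obtained stability estimates under a restriction on the sign changes of $f$.

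This paper asks what determines the difficulty of model \fr{model} when $g$ is merely integrable. The answer is the set
\be\label{Omega}
\Omega_L=\big\{s\in\mathbb C:\ \re s\ge L/T_n,\ \ |\tilde g(s)|\le e^{-L}\big\},
\ee
with $L$ of order $\log n$, and its size must be measured by harmonic measure. This yields a length $\ell_n(L)$, defined in \fr{ell}. For a Sobolev ball of smoothness $m$ and any $\delta\in(0,1/2]$, we prove that the minimax risk $R_n$ satisfies
\be\label{main}
c\,\ell_n\Big(\frac{1+\delta}2\log(n^\alpha T_n)\Big)^{2m}\le R_n\le
C\,\ell_n\Big(\frac{1-\delta}4\log\nu_n\Big)^{2m}+C\nu_n^{-\delta/8},
\ee
with constants that do not depend on the kernel. Neither $1/2$ nor $1/4$ can be improved. On a fixed window, \fr{main} decides for every kernel whether the rate is polynomial, and it gives the exact order whenever $\ell_n(L)$ behaves like a power of $L$. The outcome can be far from what Fourier deconvolution suggests. For example, if $\kappa$ is large, the kernel $e^{-t}(2+\cos(\kappa\log t))$ has minimax rate $(\log n)^{-2m}$, although it lies between $e^{-t}$ and $3e^{-t}$ and its Fourier transform decays like $1/|\omega|$.

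The proofs borrow three classical devices: the two-constants theorem, the $\bar\partial$-correction used in corona problems (H\"ormander~(1967)), and commutant lifting (Sarason~(1967), Sz.-Nagy and Foias~(1970)). Our criterion for polynomial rates is a finite-window counterpart of the condition of Ehrenpreis~(1962) for hyperbolic convolution operators. We know of no earlier two-sided bound that applies to all kernels, even for deterministic noise.

Section 2 defines $\ell_n$ and Section 3 states the lower bound. Section 4 gives a stability inequality and the estimator built on it. Section 5 contains the upper bound and the consequences. All proofs are in Section 6.

\section{Preliminaries.}

We write $T=T_n$ and $\HH=\{\re s>0\}$. The $L^2$-norm is $\|\cdot\|$, and $\tilde\varphi(s)=\int_0^\infty e^{-st}\varphi(t)dt$. Functions on $[0,T]$ are extended by zero. The operator $f\mapsto (g*f)|_{[0,T]}$ on $L^2(0,T)$ is denoted by $V_g$. There is only one condition on the kernel.

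\medskip\noindent
{\bf Assumption A.3.} $g$ is real and $\int_0^\infty|g(t)|dt\le1$.

\medskip
The data involve $g$ only on $[0,T]$, so any extension that satisfies {\bf A.3} may be used. For fixed $T$ the assumption is just a normalization.

For an integer $m\ge1$, let $W^m(A)$ be the set of real functions on $[0,T]$ with $\|f\|^2+\|f^{(m)}\|^2\le A^2$. Let $W_0^m(A)$ be the subset on which $f^{(j)}(0)=0$ for all $j<m$.

Let $L\ge1$. The set $\Omega_L$ is closed, and by the Riemann--Lebesgue lemma it contains all points of large modulus with $\re s\ge L/T$. For $s\in\HH$, let $u_L(s)$ be the probability that planar Brownian motion started at $s$ visits $\Omega_L$ before the imaginary axis. Thus $u_L=1$ on $\Omega_L$, and elsewhere $u_L$ is the harmonic measure of $\Omega_L$. Define
\be\label{ell}
\ell_n(L)=\min\Big\{1,\ \sup\big\{1/|s|:\ s\in\HH,\ u_L(s)\ge1/L\big\}\Big\}.
\ee
This length depends on $n$ only through $T_n$, and we often omit the index. For orientation, if $g$ vanishes on $[0,\tau]$ with $\tau\le1$, then $\Omega_L\supset\{\re s\ge L/\tau\}$ and hence $\ell(L)\ge\tau$.

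We use two standard forms of the two-constants theorem. Both follow from optional stopping (see Doob~(1984)).

\medskip\noindent
{\bf P.1.} If $v\ge0$ is superharmonic in $\HH$ and $v\ge1$ on $\Omega_L$, then $v\ge u_L$.

\noindent
{\bf P.2.} If $v\le1$ is subharmonic in $\HH\setminus\Omega_L$ and $\limsup v\le0$ at every point of the imaginary axis, then $v\le u_L$ in $\HH\setminus\Omega_L$.

\medskip
The next lemma usually suffices to evaluate $\ell$.

\begin{lemma}\label{lem:comp}
For each $s\in\Omega_L$ one has $\ell(L)\ge\min(1,1/|s|)$. If $\Omega_L$ does not meet $\{|s|<d\}$, and $v\ge0$ is superharmonic in $\HH$ with $v\ge L$ on $\Omega_L$, then
$$\ell(L)\le C\,\frac{1+v(d/2)}{d}$$
with an absolute constant $C$.
\end{lemma}

From now on $\delta\in(0,1/2]$ is fixed. In Theorems \ref{th:low}--\ref{th:causal}, neither the constants nor the meaning of ``$n$ large'' depends on $g$.

\section{Minimax lower bounds.}

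For a class $\Theta$, let $R_n(\Theta)=\inf_{\widehat f}\sup_{f\in\Theta}\EE\|\widehat f-f\|^2$. The infimum is over all estimators, and the norm is that of $L^2(0,T_n)$.

\begin{theorem}\label{th:low}
Let {\bf A.1}--{\bf A.3} hold and put $L_n^+=\frac{1+\delta}2\log(n^\alpha T_n)$. Then, for $n$ large,
\be\label{low}
R_n(W^m(A))\ge R_n(W_0^m(A))\ge c\,\ell_n(L_n^+)^{2m}.
\ee
\end{theorem}

The usual bump functions do not detect the zeros of $\tilde g$. The proof instead projects an exponential onto the subspace on which $V_g$ is small, and uses {\bf P.1} to show that the projection retains a fixed part of the norm.

\section{Estimation Algorithm.}

No inversion formula is available under {\bf A.3}, and the following inequality takes its place. Fix an integer $M\ge1$. When $T/h$ is an integer, let $\Pi_h$ be the orthogonal projection of $L^2(0,T)$ onto the piecewise polynomials of degree less than $M$ on the uniform partition of mesh $h$.

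\begin{lemma}\label{lem:stab}
There are constants $K_M\ge2$ and $C_M$, depending only on $M$, with the following property. Let {\bf A.3} hold, let $L>4$, and suppose that $Lu_L(s)\le4$ for all $s\in\HH$ with $|s|<1/\lambda$. If $h\ge K_M\lambda$, then for every $f\in L^2(0,T)$
\be\label{stab}
\|f\|^2\le C_M\Big(\|f-\Pi_hf\|^2+\frac Th\,e^{4L}\|V_gf\|^2\Big).
\ee
\end{lemma}

To construct the estimator, put $y^*(t)=y(t_i)$ for $t\in(t_{i-1},t_i]$, and define
$$
Z(t)=\int_0^te^{-(t-x)}y^*(x)dx,\qquad g_1(t)=\int_0^te^{-(t-x)}g(x)dx,\qquad V_1=V_{g_1}.
$$
Then $Z$ estimates $V_1f$, and $g_1$ satisfies {\bf A.3} with $\tilde g_1(s)=\tilde g(s)/(1+s)$. Set
$$
L_n^-=\frac{1-\delta}4\log\nu_n,\qquad b_n=\nu_n^{\delta/8},\qquad L_n'=L_n^-+\log(1+b_n),
$$
and let $\lambda_n=\max\{\ell_n(L_n^-),\,L_n'/b_n\}$. If $K_M\lambda_n>1$, take $\widehat f_n=0$. Otherwise choose $h\in[K_M\lambda_n,2K_M\lambda_n]$ such that $T/h$ is an integer, put $\gamma^2=(T/h)e^{4L_n'}$, and take
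\be\label{est}
\widehat f_n=\operatorname*{arg\,min}_{\varphi\in L^2(0,T)}
\big\{\|\varphi-\Pi_h\varphi\|^2+\gamma^2\|V_1\varphi-Z\|^2\big\}.
\ee
This estimator is linear in the data. It does not use $m$, $A$ or $\sigma$, and it uses the law of the errors only through $\alpha$.

\section{Convergence rates and adaptivity.}

\begin{lemma}\label{lem:noise}
Let {\bf A.1}--{\bf A.3} hold and put $\xi=Z-V_1f$. Then $\EE\|\xi\|^2\le CT_n^2/n^\alpha$ for $n$ large, uniformly over $f\in W^m(A)$.
\end{lemma}

\begin{theorem}\label{th:up}
Let {\bf A.1}--{\bf A.3} hold. For $n$ large, $\widehat f_n$ is well defined, and for all $1\le m\le M$ and $A>0$
\be\label{up}
\sup_{f\in W^m(A)}\EE\|\widehat f_n-f\|^2\le C\big[\ell_n(L_n^-)^{2m}+\nu_n^{-\delta/8}\big].
\ee
\end{theorem}

Estimator \fr{est} uses the whole record. Methods that respect the direction of time have been developed for particular classes of kernels (Lamm~(2000), Ramm and Galstian~(2003)). For a system that starts at rest, the bound \fr{up} can be attained in real time for every kernel.

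\begin{theorem}\label{th:causal}
Let {\bf A.1}--{\bf A.3} hold and fix $m$. For $n$ large there is a linear estimator that satisfies \fr{up} over $W_0^m(A)$ and whose restriction to $[0,t_i]$ depends only on $y(t_1),\dots,y(t_i)$, for every $i$.
\end{theorem}

The bounds \fr{low} and \fr{up} use different levels. This cannot be avoided.

\begin{theorem}\label{th:sharp}
Let {\bf A.1} hold and let the design be equispaced.

\noindent{\rm(a)} For each $\theta\in(0,1/2)$ there are $T_n$ and $g$ satisfying {\bf A.2}--{\bf A.3} such that $\ell_n(\theta\log(n^\alpha T_n))=1$ for $n$ large, but $R_n(W^m(A))\to0$.

\noindent{\rm(b)} For each $\theta>1/4$ there are $T_n$ and $g$ satisfying {\bf A.2}--{\bf A.3} such that $\ell_n(\theta\log\nu_n)\to0$, but $\liminf R_n(W^m(A))>0$.
\end{theorem}

In the three corollaries below, {\bf A.1}--{\bf A.3} hold, the kernel $g$ and the horizon $T_n=T$ are fixed, $R_n=R_n(W^m(A))$, and $\psi=\log(1/|\tilde g|)$.

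\begin{corollary}\label{cor:poly}
One has $R_n=O(n^{-\kappa})$ for some $\kappa>0$ if and only if, for some $C$,
\be\label{poly}
|\tilde g(s)|+|e^{-sT}|\ge(2+|s|)^{-C}\qquad\mbox{for all } s\in\HH.
\ee
\end{corollary}

\begin{corollary}\label{cor:titch}
Let $\Psi(x)=\inf_{0<y\le x}(1+\psi(y))/y$. Unless $g$ vanishes almost everywhere on some interval $[0,\tau]$ with $\tau>0$, one has $\Psi(x)\to0$ as $x\to\infty$. For $n$ large,
\be\label{univ}
R_n\le C\,\Psi\Big(\frac{\alpha\log n}{16T}\Big)^{2m}.
\ee
Moreover, for $L>4$ and $f\in W^m(1)$, with $C$ depending only on $m$,
\be\label{titch}
\|V_gf\|\le e^{-4L}\quad\Longrightarrow\quad\|f\|\le C\,\Psi\Big(\frac L{2T}\Big)^m .
\ee
\end{corollary}

Letting $L\to\infty$ in \fr{titch} recovers the uniqueness statement of Titchmarsh's theorem.

\begin{corollary}\label{cor:ex}
Let $0<\beta<1$.

\noindent{\rm(a)} If $\psi(s)\asymp|s|^\beta$ as $|s|\to\infty$ in $\HH$, then $R_n\asymp(\log n)^{-2m(1-\beta)/\beta}$.

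\noindent{\rm(b)} Let $g(t)=c\,t^{r-1}e^{-t}(2+\cos(\kappa\log t))$, where $r\ge1$ and $\kappa$ is large enough. Then $|\tilde g(i\omega)|\asymp|\omega|^{-r}$ as $|\omega|\to\infty$, but $R_n\asymp(\log n)^{-2m}$.

\noindent{\rm(c)} There is a kernel with $|\tilde g(i\omega)|=c\,|1+i\omega|^{-1}$ for all $\omega$ and $\Psi(x)=O(x^{\beta-1})$, for which $R_n\asymp(\log n)^{-2m(1-\beta)}$. Thus the order in \fr{univ} is attained.
\end{corollary}

\begin{remark}{\rm
{\bf(i)} Let $T$ be fixed and suppose that $\ell(L)\asymp\phi(L)$, where $\phi$ is nonincreasing and $\phi(2L)\ge c\phi(L)$. Then Theorems \ref{th:low} and \ref{th:up} give $R_n\asymp\phi(\log n)^{2m}$, and $\widehat f_n$ attains this rate for all $m\le M$ simultaneously. In this regime, which includes Corollary \ref{cor:ex}, long memory does not affect the order of the risk.

\noindent{\bf(ii)} Under the condition of Corollary \ref{cor:ex}(a), Fourier deconvolution has the faster rate $(\log n)^{-2m/\beta}$ (compare Fan~(1991)). For inverse heat conduction, where $\tilde g(s)=e^{-\sqrt s}$, the rate on a finite window is $(\log n)^{-2m}$ instead of $(\log n)^{-4m}$.

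\noindent{\bf(iii)} When \fr{poly} holds, our bounds do not identify the exponent of the polynomial rate. For smooth stable kernels see Abramovich et al.~(2013) and Benhaddou~(2017), who also allow somewhat longer horizons than {\bf A.2} does.

\noindent{\bf(iv)} As in those papers, the loss is taken over the whole window. The risk on $[0,T-\tau]$ can be smaller and is not studied here.
}\end{remark}

\section{Proofs.}

\pf{Verification of Assumption A.1.}
Write $\mathcal V=\sum_i|v_i-v_{i-1}|$, so that $\max_i|v_i|\le\mathcal V$. If all eigenvalues of $\Sigma_n$ are of order $n^{1-\alpha}$, then \fr{noise} is immediate.

Now let the errors be stationary with spectral density of exact order $|\omega|^{\alpha-1}$ on $[-\pi,\pi]$, and put $\hat v(\omega)=\sum_jv_je^{ij\omega}$. Split the integral $\int|\hat v|^2|\omega|^{\alpha-1}d\omega$ at $|\omega|=1/n$. Using $|\hat v|^2\le n\,v^\top v$ on the inner part and Parseval's identity on the outer part gives the bound on $\lambda_{\max}$. Summation by parts gives $|\hat v(\omega)|\le C\mathcal V\min(n,1/|\omega|)$. Hence, by the Cauchy--Schwarz inequality,
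$$
v^\top\Sigma_n^{-1}v=\sup_{w\ne0}\frac{(v^\top w)^2}{w^\top\Sigma_nw}
\le C\int_{-\pi}^\pi|\hat v(\omega)|^2|\omega|^{1-\alpha}d\omega\le Cn^\alpha\mathcal V^2.\qquad\Box
$$

\pf{Proof of Lemma \ref{lem:comp}.}
The first claim holds because $u_L=1$ on $\Omega_L$. For the second, $u_L$ is nonnegative and harmonic in $\HH\cap\{|s|<d\}$. It vanishes continuously on the imaginary axis, since $u_L(s)\le T\re s/L$ by {\bf P.1}. Apply Poisson's formula to its odd extension on the circle $|z|=3d/4$. For $|s|\le d/2$ the resulting kernel on the right half of the circle is comparable to $\re z\,\re s/d^2$. Therefore $u_L(s)\le Cu_L(d/2)|s|/d$ for such $s$. By {\bf P.1}, $Lu_L(d/2)\le v(d/2)$. So $Lu_L(s)<1$ whenever $|s|<\min\{d/2,\ d/(Cv(d/2))\}$. $\Box$

\pf{Proof of Theorem \ref{th:low}.}
Put $\epsilon=(n^\alpha T)^{-1/2}$, $L=L_n^+=(1+\delta)\log(1/\epsilon)$, $\ell=\ell(L)$ and $V=V_g$. We use complex-valued functions until the last step. By \fr{ell} there is $s_0\in\HH$ with $|s_0|\le2/\ell$ and $Lu_L(s_0)\ge1$. Let
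$$k(x)=\sqrt{2\re s_0}\;e^{-\bar s_0x},\quad x>0,\qquad k_T(t)=k(T-t),\quad 0<t<T.$$
Then $\|k\|=1$. Let $P$ be the spectral projection of $V^*V$ for $[0,\epsilon^2]$, and put $w=Pk_T$. Then $\|w\|\le1$, $\|Vw\|\le\epsilon$ and $\langle w,k_T\rangle=\|w\|^2$.

\smallskip
{\it Step 1: $\|w\|$ is bounded below.} Define $p$ on $(0,\infty)$ by $p(x)=k(x)-w(T-x)$. Then $\|p\|^2=\langle p,k\rangle=1-\|w\|^2$, and we may assume that $p\ne0$. Since $k_T-w$ is in the range of $I-P$, it equals $V^*z$ for some $z$ with $\|z\|\le1/\epsilon$. Reversing time gives $p=g*\varphi_1$ on $[0,T]$, where $\varphi_1(x)=z(T-x)$. Consequently
\be\label{split}
\tilde p=\tilde g\,\tilde\varphi_1+e^{-sT}\tilde\varphi_2,\qquad\|\varphi_1\|\le1/\epsilon,\quad\|\varphi_2\|\le2/\epsilon,
\ee
where $\varphi_2(x)=(p-g*\varphi_1)(T+x)$.

For $\varphi\in L^2(0,\infty)$ put $H_\varphi(s)=(s+\bar s_0)\tilde\varphi(s)/\sqrt{2\re s_0}$, so that $H_\varphi(s_0)=\langle\varphi,k\rangle$. Map $\HH$ conformally onto the unit disc, sending $s_0$ to $0$. Then $H_\varphi$ becomes a function of norm $\|\varphi\|$ in the Hardy space $H^2$. Hence $|H_\varphi|^2$ has a harmonic majorant $U_\varphi$ in $\HH$ with $U_\varphi(s_0)=\|\varphi\|^2$. Set
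$$U=U_p+2\epsilon^{-\delta}e^{-2L}(U_{\varphi_1}+U_{\varphi_2}).$$
Then $U(s_0)\le1+10\epsilon^\delta$. We have $|H_p|^2\le U$ in $\HH$, and $|H_p|^2\le\epsilon^\delta U$ on $\Omega_L$ by \fr{split}. So $\log U-\log|H_p|^2$ is nonnegative and superharmonic, and it is at least $\delta L/(1+\delta)$ on $\Omega_L$. By {\bf P.1} it is at least $\delta/(1+\delta)$ at $s_0$. That is,
$$(1-\|w\|^2)^2\le e^{-\delta/(1+\delta)}(1+10\epsilon^\delta).$$
For $n$ large this gives $\|w\|\ge c_0$, where $c_0\in(0,1)$ depends only on $\delta$.

\smallskip
{\it Step 2: smoothing.} Let $\tau=c_0^2\ell/(16m)$, and let $\rho$ be the gamma density with $\tilde\rho(s)=(1+\tau s)^{-m}$. Since $\|\rho*k\|\le1$ and $\langle\rho*k,k\rangle=\tilde\rho(s_0)$,
$$\|k-\rho*k\|^2\le2\re(1-\tilde\rho(s_0))\le2m\tau|s_0|\le c_0^2/4.$$
Put $f_0=V_\rho w$. As $V_\rho^*k_T=(\rho*k)(T-\cdot)$,
$$\|f_0\|\ge|\langle w,V_\rho^*k_T\rangle|\ge\|w\|^2-c_0\|w\|/2\ge c_0^2/2.$$
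Also $\|f_0\|\le1$, $\|f_0^{(m)}\|\le\tau^{-m}$, and $f_0^{(j)}(0)=0$ for $j<m$. Volterra convolutions commute, so $Vf_0=V_\rho Vw$ and $\|(Vf_0)'\|\le\epsilon/\tau$.

\smallskip
{\it Step 3: testing.} Let $f_1$ be the real or the imaginary part of $A\tau^mf_0/2$, whichever has the larger norm. Then $f_1\in W_0^m(A)$ and $\|f_1\|\ge c\ell^m$. The function $Vf_1$ vanishes at $0$, and its total variation is at most $A\tau^{m-1}\epsilon\sqrt T\le An^{-\alpha/2}$. By \fr{noise}, the Kullback divergence between the laws of the data under $f_1$ and under $0$ is at most $c_1A^2/(2\sigma^2)$. When two hypotheses have divergence at most $K$, every test errs with probability at least $e^{-K}/4$ under one of them (Tsybakov~(2009), Theorem 2.2). Therefore $R_n(W_0^m(A))\ge c\|f_1\|^2$. $\Box$

\pf{Proof of Lemma \ref{lem:stab}.}
Assume that $f\ne0$. Put $q_0=V_gf$ and $E=2e^{2L+1}\sqrt T\,\|q_0\|$. The main part of the proof is the estimate
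\be\label{point}
|\tilde f(i\omega)|\le C\big(\sqrt\lambda\,\|f\|+E\big),\qquad|\omega|\le\frac1{2\lambda},
\ee
with an absolute constant $C$.

\smallskip
{\it Step 1: a holomorphic modification of $\tilde f$.} Let $F(s)=e^{sT}\tilde f(s)$, which is entire. Let $Q$ be the Laplace transform of $x\mapsto(g*f)(T+x)$, $x>0$, a function of norm at most $\|f\|$. Then $\tilde gF=e^{sT}\tilde q_0+Q$ in $\HH$.

Let $D=\mathbb C\setminus\Omega_L$ and $\chi(s)=\min\{1,(T\re s-L)_+\}$. At points of $D$ with $\re s\ge L/T$ we have $|\tilde g|>e^{-L}$, and there we define
\be\label{F0}
F_0=F-\chi\,\frac{e^{sT}\tilde q_0}{\tilde g}=(1-\chi)F+\chi\,\frac Q{\tilde g}.
\ee
For $\re s<L/T$ we put $F_0=F$. The function $F_0$ is locally Lipschitz in $D$. Its derivative $\zeta=\bar\partial F_0$ vanishes outside the strip $S=\{L\le T\re s\le L+1\}$. On the bounded set $S\cap D$ it satisfies $|\zeta|\le\frac T2e^{2L+1}|\tilde q_0|$. The Cauchy transform
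$$G(s)=\frac1\pi\iint_{S\cap D}\frac{\zeta(x+iy)}{s-x-iy}\,dx\,dy$$
is continuous and satisfies $\bar\partial G=\zeta$ in $D$. Hence $F_1=F_0-G$ is holomorphic in $D$. Apply the Cauchy--Schwarz inequality in $y$, with $\int|\tilde q_0(x+iy)|^2dy\le2\pi\|q_0\|^2$. This gives, for every $s\in\mathbb C$,
\be\label{G}
|G(s)|\le\frac{Te^{2L+1}}{2\pi}\sqrt{2\pi}\,\|q_0\|\int_{L/T}^{(L+1)/T}\Big(\frac\pi{|x-\re s|}\Big)^{1/2}dx\le E.
\ee

\smallskip
{\it Step 2: the two-constants theorem.} Let $U$ be $E^2$ plus the Poisson integral of $|\tilde f(i\omega)|^2+|Q(i\omega)|^2$. It is positive and harmonic in $\HH$, and
$$|\tilde f|^2+|Q|^2+E^2\le U\le E^2+4\|f\|^2/\re s.$$
By \fr{F0} and \fr{G}, $|F_1|\le e^{L+1}|\tilde f|+e^L|Q|+E$ in $\HH\setminus\Omega_L$, so $|F_1|^2\le10e^{2L}U$ there. For $0<\re s<1/T$ we have $|F_1|\le e|\tilde f|+E$, so $|F_1|^2\le10U$. Thus {\bf P.2} applies to the subharmonic function $(2L)^{-1}\log(|F_1|^2/(10U))$ and yields
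$$|F_1|^2\le10\,e^{2Lu_L}\,U\qquad\mbox{in }\HH\setminus\Omega_L.$$
On the right half of the disc $|s|<1/\lambda$ we have $Lu_L\le4<L$. In particular the whole disc lies in $D$. On its left half, the formula $F(s)=\int_0^Tf(T-x)e^{sx}dx$ gives $|F_1|\le\|f\|\,|2\re s|^{-1/2}+E$. Combining the two halves,
$$|F_1(s)|\le C\big(\|f\|\,|\re s|^{-1/2}+E\big),\qquad|s|<1/\lambda.$$
For $|\omega|\le1/(2\lambda)$, the value $F_1(i\omega)$ is the area mean of $F_1$ over the disc of radius $1/(4\lambda)$ about $i\omega$. The mean of $|\re s|^{-1/2}$ over that disc is $C\sqrt\lambda$. Since $|\tilde f(i\omega)|\le|F_1(i\omega)|+E$, we obtain \fr{point}.

\smallskip
{\it Step 3: high frequencies.} Let $p=\Pi_hf$, viewed as a function on $\mathbb R$. On each cell $I$ of the partition, $\sup_I|p|+h\sup_I|p'|$ is bounded by a constant times $h^{-1/2}\|p\|_{L^2(I)}$. It follows that $\|p(\cdot+t)-p\|^2\le B(t/h)\|p\|^2$ for all $t>0$, where $B$ depends only on $M$. Average this over $0<t<2/W$. The average of $|e^{i\omega t}-1|^2$ is at least $1$ when $|\omega|\ge W$, so
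$$\frac1{2\pi}\int_{|\omega|\ge W}|\tilde p(i\omega)|^2d\omega\le\frac B{Wh}\|f\|^2.$$
Take $W=16B/h$. If $K_M\ge32B$, then $W\le1/(2\lambda)$. We split $f$ at frequency $W$ and apply \fr{point} to the low-frequency part:
$$\|f\|\le C\sqrt W\big(\sqrt\lambda\,\|f\|+E\big)+\|f-p\|+\tfrac14\|f\|.$$
Finally, $W\lambda\le16B/K_M$, so $C\sqrt{W\lambda}\le1/4$ if $K_M$ is large enough. Absorbing the terms in $\|f\|$ gives \fr{stab}. $\Box$

\pf{Proof of Lemma \ref{lem:noise}.}
The random part of $\xi(t)$ is $\sigma\sum_iw_i(t)\varepsilon_i$, where $0\le w_i(t)\le\mu T/n$ and $\sum_iw_i(t)\le1$. By \fr{noise} its variance is at most $\sigma^2c_2\mu T/n^\alpha$. Integration over $[0,T]$ gives $CT^2/n^\alpha$.

The nonrandom part is the convolution of $e^{-t}$ with $q^*-q$, where $q^*=\EE y^*$. Its norm is at most $\int_0^T|q^*-q|\le(\mu T/n)\int_0^T|q'|$. We have $q'=f(0)g+g*f'$, and $|f(0)|+\|f'\|\le CA$ uniformly in $T\ge1$ by the Sobolev inequalities. So $\int_0^T|q'|\le CA\sqrt T$. The squared norm of this part is at most $CT^3/n^2$, which is at most $CT^2/n^\alpha$ because $T\le n$ for $n$ large. $\Box$

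\pf{Proof of Theorem \ref{th:up}.}
Write $L=L_n^-$, $L'=L_n'$ and $\lambda=\lambda_n$. For $n$ large, $4<L\le L'\le2L$ and
\be\label{lam}
\lambda^{2m}\le\ell(L)^{2m}+\nu_n^{-\delta/8}.
\ee
If $K_M\lambda>1$, the risk is at most $A^2\le A^2(K_M\lambda)^{2m}$, and \fr{up} follows.

Otherwise $\ell(L)\le\lambda<1$, so $u_L(s)<1/L$ for $|s|<1/\lambda$. Let $\Omega'$ and $u'$ be the set \fr{Omega} and its hitting probability for the kernel $g_1$ at level $L'$. The choice of $L'$ gives $\Omega'\subset\Omega_L\cup\{|s|\ge b_n\}$. For $|s|<b_n$, Brownian motion started at $s$ reaches the circle of radius $b_n$ before the imaginary axis with probability
$$\frac2\pi\arctan\frac{2b_n\re s}{b_n^2-|s|^2}\le\frac{2|s|}{b_n}.$$
Since $1/\lambda\le b_n/L'$, we get $L'u'(s)\le L'/L+2\le4$ for $|s|<1/\lambda$. So Lemma \ref{lem:stab} applies to $g_1$, and
\be\label{coer}
\|\varphi\|^2\le C_M\|\mathcal B\varphi\|^2,\qquad\mbox{where}\quad\mathcal B\varphi=(\varphi-\Pi_h\varphi,\ \gamma V_1\varphi).
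\ee
Thus $\mathcal B$ is injective with closed range. The minimizer \fr{est} exists and is unique, and $\mathcal B\widehat f_n$ is the orthogonal projection of $(0,\gamma Z)$ onto that range. Hence
\be\label{ls}
\|\widehat f_n-f\|^2\le C_M\|(0,\gamma Z)-\mathcal Bf\|^2=C_M\big(\|f-\Pi_hf\|^2+\gamma^2\|\xi\|^2\big).
\ee
By Taylor's formula, $\|f-\Pi_hf\|\le h^m\|f^{(m)}\|\le(2K_M\lambda)^mA$. By Lemma \ref{lem:noise} and $1/h\le b_n$,
\be\label{var}
\gamma^2\,\EE\|\xi\|^2\le\frac{Ce^{4L'}}{h\nu_n}\le Cb_n^5\nu_n^{-\delta}=C\nu_n^{-3\delta/8}.
\ee
Together with \fr{lam}, this proves \fr{up}. $\Box$

\pf{Proof of Theorem \ref{th:causal}.}
We use the commutant lifting theorem in its adjoint form (Sz.-Nagy and Foias~(1970), Chapter II). Let $S_1,S_2$ be co-isometries on Hilbert spaces $\mathcal H_1,\mathcal H_2$, and let $\mathcal M\subset\mathcal H_1$ be a closed $S_1$-invariant subspace. Then every bounded $X:\mathcal M\to\mathcal H_2$ with $XS_1=S_2X$ on $\mathcal M$ has an extension to $\mathcal H_1$ with the same norm that satisfies the same relation.

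Take $M=m$. We may assume that $K_M\lambda_n\le1$, since otherwise the zero estimator works. On $\mathcal H=L^2(-\infty,T)$ let $S_\tau\varphi=\varphi(\cdot-\tau)$ for $\tau\ge0$. The cogenerator $S=I-2\int_0^\infty e^{-\tau}S_\tau d\tau$ of this semigroup is a co-isometry. The same operators act componentwise on $\mathcal H\oplus\mathcal H$, and a bounded operator intertwines the cogenerators if and only if it intertwines the semigroups.

Let $J$ denote integration from $0$, and define
$$\mathcal M=\{(h^m\varphi,\gamma V_1J^m\varphi):\varphi\in L^2(0,T)\}\subset\mathcal H\oplus\mathcal H,\qquad
X(h^m\varphi,\gamma V_1J^m\varphi)=J^m\varphi.$$
The subspace $\mathcal M$ is closed and shift invariant, and $X$ commutes with the shifts. By \fr{coer} and Taylor's formula, $\|X\|^2\le C_M$. Extend $X$ to $\mathcal H\oplus\mathcal H$ by the theorem just quoted. A function vanishes on $(-\infty,t)$ exactly when $S_{T-t}$ annihilates it, so the extension preserves this property.

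Take as estimator the real part of $X(0,\gamma Z)$. Its restriction to $[0,t_i]$ depends only on the restriction of $Z$ to $[0,t_i]$, and hence only on $y(t_1),\dots,y(t_i)$. For $f\in W_0^m(A)$ we have $f=J^mf^{(m)}$, and therefore
$$\|f-X(0,\gamma Z)\|^2=\|X(h^mf^{(m)},-\gamma\xi)\|^2\le C_M\big(h^{2m}A^2+\gamma^2\|\xi\|^2\big).$$
Now apply \fr{lam} and \fr{var}. $\Box$

\medskip
Two kernels below are specified through their transforms. If $\tilde g$ and its derivative belong to the Hardy space $H^2(\HH)$, then $(1+t)g\in L^2(0,\infty)$, so $g$ is integrable. The factor $c\in(0,1]$ in each kernel is chosen so that {\bf A.3} holds.

\pf{Proof of Theorem \ref{th:sharp}.}
(a) Take $\tilde g(s)=c(1-s)/(1+s)^2$ and $T=\theta'\alpha\log n$, where $\theta<\theta'<1/2$. For $n$ large, $L=\theta\log(n^\alpha T)\le T$. So $1\in\Omega_L$ and $\ell_n(L)=1$.

Let $v$ be the convolution of $f$ with $te^{-t}$ on $[0,T]$. Then $cv$ is obtained from $V_1f$ by the multiplier $(1+s)/(1-s)=-1-2/(s-1)$, so $\|v\|\le Ce^T\|V_1f\|$. Also $f=v''+2v'+v$ and $\|v'''\|\le C(\|f\|+\|f'\|)$. The interpolation inequality for intermediate derivatives now gives, for each $\eta>0$ and uniformly in $T\ge1$,
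$$\|f\|^2\le\eta\big(\|f\|^2+\|f^{(m)}\|^2\big)+C_\eta e^{2T}\|V_1f\|^2.$$
The argument of \fr{ls}, applied to the quadratic form on the right, yields an estimator with risk at most $\eta A^2+C_\eta e^{2T}\EE\|\xi\|^2$. The last term tends to zero by Lemma \ref{lem:noise}, because $2\theta'<1$. As $\eta$ is arbitrary, $R_n\to0$.

(b) Take $\tilde g(s)=c\,s^2(1+s)^{-3}e^{-1/s}$ and $\sqrt T=\theta'\alpha\log n$, where $1/4<\theta'<\theta$. Put $L=\theta\log\nu_n$. For some $\eta>0$ and $n$ large, $T\le(1-\eta)L^2$. If $\re s\ge L/T$, then $|s|\ge1/L$ and $\re(1/s)\le(1-\eta)L$. Hence, for $n$ large, $\Omega_L$ does not meet $\{|s|<e^{\eta L/2}\}$. Lemma \ref{lem:comp} with $v\equiv L$ shows that $\ell_n(L)\to0$.

The function $f(t)=\sum_{j\ge0}t^j/(j!)^2$ has Laplace transform $e^{1/s}/s$ on the half-line. So $g*f$ has transform $cs/(1+s)^3$, vanishes at $0$, and has finite total variation on $[0,\infty)$. On $[0,T]$ we have $0\le f^{(m)}\le f$ and $\log\|f\|\sim2\sqrt T$. Thus $f_1=Af/(2\|f\|)$ belongs to $W^m(A)$ and has norm $A/2$. By \fr{noise}, the Kullback divergence between $f_1$ and $0$ is at most $Cn^\alpha/\|f\|^2$, which tends to zero because $4\theta'>1$. The two-point bound used in the proof of Theorem \ref{th:low} gives $\liminf R_n>0$. $\Box$

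\pf{Proof of Corollary \ref{cor:poly}.}
Let $d(L)$ be the distance from $0$ to $\Omega_L$. It is nondecreasing and at least $L/T$. A point $s$ lies in $\Omega_L$ exactly when $\max(|\tilde g(s)|,|e^{-sT}|)\le e^{-L}$. Hence \fr{poly} holds if and only if $d(L)\ge e^{cL}$ for some $c>0$ and all large $L$. Lemma \ref{lem:comp} with $v\equiv L$ gives, for large $L$,
$$1/d(L)\le\ell(L)\le CL/d(L).$$
Sufficiency now follows from Theorem \ref{th:up}. Conversely, if $R_n=O(n^{-\kappa})$, then Theorem \ref{th:low} gives $d(L_n^+)\ge cn^{\kappa/(2m)}$. Since $d$ is monotone and $L_{n+1}^+/L_n^+\to1$, the bound $d(L)\ge e^{cL}$ follows for all large $L$. $\Box$

\pf{Proof of Corollary \ref{cor:titch}.}
If $\Psi$ does not tend to zero, then $|\tilde g(y)|\le e^{1-\tau y}$ for some $\tau>0$ and all $y>0$. The Phragm\'en--Lindel\"of principle in the two quadrants shows that $e^{\tau s}\tilde g(s)$ is bounded in $\HH$. So $g$ vanishes almost everywhere on $[0,\tau]$.

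The function $\psi$ is nonnegative and superharmonic, and $\psi\ge L$ on $\Omega_L$. Lemma \ref{lem:comp}, applied with each $d\le L/T$, gives $\ell(L)\le C_0\Psi(L/(2T))$ with an absolute constant $C_0\ge1$. Theorem \ref{th:up} with $\delta=1/4$ then yields \fr{univ}. The remainder term is absorbed because $\Psi(x)\ge1/x$.

For \fr{titch}, take $M=m$ and $\lambda=C_0\Psi(L/(2T))$, so that $\lambda\ge2T/L$. If $K_M\lambda>1$, the claim follows from $\|f\|\le1$. Otherwise Lemma \ref{lem:stab}, with $h\in[K_M\lambda,2K_M\lambda]$, gives $\|f\|^2\le C(\lambda^{2m}+Le^{-4L})\le C\lambda^{2m}$. $\Box$

\pf{Proof of Corollary \ref{cor:ex}.}
By Theorems \ref{th:low} and \ref{th:up}, it is enough to find the order of $\ell(L)$ as $L\to\infty$.

(a) For large $L$, the set $\Omega_L$ does not meet $\{|s|<cL^{1/\beta}\}$. So $\ell(L)\le CL^{1-1/\beta}$ by Lemma \ref{lem:comp}. On the other hand, $\Omega_L$ contains the half-plane $\re s\ge d$ with $d=CL^{1/\beta}$. Hence $u_L(x)\ge x/d$ for $0<x<d$, and $\ell(L)\ge L/d$.

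(b) With $z=1+s$ and $\vartheta=\arg\Gamma(r+i\kappa)$,
$$\tilde g(s)=cz^{-r}B(s),\qquad B(s)=2\Gamma(r)+|\Gamma(r+i\kappa)|\cos(\kappa\log z-\vartheta).$$
The function $B$ is bounded in $\HH$, and $B\ge\Gamma(r)$ on the positive axis. Define $\omega_0>0$ by $|\Gamma(r+i\kappa)|\cosh(\kappa\omega_0)=2\Gamma(r)$. The zeros of $B$ form geometric progressions in $z$ on the rays $\arg z=\pm\omega_0$. By Stirling's formula, $|\Gamma(r+i\kappa)|\cosh(\kappa\pi/2)\to\infty$ as $\kappa\to\infty$. So $\omega_0<\pi/2$ for large $\kappa$.

Since $B$ is periodic in $\log|z|$ and has no zeros near $\arg z=\pm\pi/2$, the claim about $\tilde g(i\omega)$ follows. Moreover, $\Omega_L$ contains a zero of modulus at most $CL$, so $\ell(L)\ge c/L$. For the upper bound put $b=e^{L/(4r)}$ and
$$v(s)=2\log\frac{\sup_{\HH}|B|}{|B(s)|}+2L\,\re\sqrt{s/b}.$$
Both terms are nonnegative and superharmonic. For large $L$, the first is at least $L$ on $\Omega_L\cap\{|s|\le b\}$, and the second is at least $L$ when $|s|\ge b$. As $v(L/(2T))\le C$, Lemma \ref{lem:comp} gives $\ell(L)\le C/L$.

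(c) Let $s_j=2^j(1+i)$, $k_j=\lceil2^{j\beta}\rceil$, and
$$\tilde g(s)=\frac c{1+s}\prod_{j\ge1}\left[\frac{(s-s_j)(s-\bar s_j)}{(s+\bar s_j)(s+s_j)}\right]^{k_j}.$$
Since $\sum_jk_j2^{-j}<\infty$, the Blaschke product converges, has modulus one on the imaginary axis, and has a bounded derivative in $\HH$. So $g$ is integrable, and it is real by symmetry. For $x\ge1$,
$$\psi(x)\le\log\frac{1+x}c+C\sum_jk_j\min(x2^{-j},2^j/x)\le Cx^\beta.$$
Thus $\Psi(x)=O(x^{\beta-1})$, and $\ell(L)\le CL^{\beta-1}$ by the proof of Corollary \ref{cor:titch}.

For the lower bound choose $j$ with $2L/T\le2^j<4L/T$, and let
$$v(s)=\frac{k_j}L\log\Big|\frac{s+\bar s_j}{s-s_j}\Big|.$$
Since $k_j/L\to0$, the set $\{v\ge1\}$ lies in $\{\re s\ge L/T\}$ for large $L$. On that set $|\tilde g|\le e^{-L}$, so it lies in $\Omega_L$. By {\bf P.2}, $Lu_L(x)\ge Lv(x)\ge ck_j2^{-j}x$ for $0<x<L/T$. The right side equals $1$ at a point $x\asymp L^{1-\beta}$, so $\ell(L)\ge cL^{\beta-1}$. $\Box$

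\end{document}
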